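# Exact Regret Constants for Transfer Learning in Contextual Bandits via Causal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounded offline data confine each mean reward of a contextual bandit to a known interval. Gong, You and Zhang showed that these causal bounds give regret $O(\sqrt{\bar KT\log(\delta^{-1}N\log T)})$ with probability $1-\delta$, where $N$ reward functions and, on average, $\bar K$ actions survive the bounds. We improve this to $(1+o(1))\sqrt{2\kappa T\log N}$, where $\kappa\le(\bar K-1)/4$ measures the overlap of the intervals and can stay bounded as $\bar K$ grows. For every set of causal bounds, with i.i.d. contexts from any atomless law, this is the exact minimax value when $\log T\ll\log N\ll T$ and $\delta\to0$ slowly. Small classes have a second exact constant, which can be strictly smaller. The two constants agree when no causal lower bound exceeds $1/2$. Finally, when one action is point identified, the minimax expected regret can have a strictly smaller constant than the high-probability regret.

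## 1 Introduction

A bandit agent often starts with data logged by another agent. If the logging agent acted on variables that were not recorded, the data do not identify the rewards. They do yield *causal bounds* $l(a,w)\le\mathbb E[Y\mid \mathrm{do}(A=a),w]\le h(a,w)$, which can be transferred safely.

Gong, You and Zhang (henceforth GYZ) use these bounds to reduce a finite reward class to a subclass $\mathcal F^*$, and the actions in context $w$ to the set $\mathcal A^*(w)$ of maximizers of members of $\mathcal F^*$. Their main regret guarantee, Theorem 4.5, is that with probability $1-\delta$ the regret is

$$O\Big(\sqrt{\mathbb E|\mathcal A^*(W)|\;T\log(\delta^{-1}|\mathcal F^*|\log T)}\Big).\tag{1}$$

This bound charges every surviving action equally and leaves the constant open. We determine what each action costs, as a function of its interval and of the intervals it competes with.

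**Our contributions.** Theorem 4.1 is a finite-time bound that implies (1) and replaces the number of actions in its leading term by an overlap coefficient. Theorem 4.2, the main result, gives the exact leading constant of the high-probability minimax regret. It allows arbitrary causal bounds, including point-identified actions, and stays within the realizable i.i.d. model of GYZ. Theorem 4.3 shows that the same constant is in general wrong for expected regret, so our lower bound cannot be deduced from a bound on expectations.

**Related works.** Zhang and Bareinboim (2017) introduced causal bounds into bandits. Sharma et al. (2020) used bounds on means to reduce variance proxies. A later version of GYZ retains function and action pruning and reports matching orders of regret.

With $K$ actions and $N$ functions, regret $O(\sqrt{KT\log N})$ is attained by inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). Agarwal et al. (2012) proved a lower bound of order $\sqrt{KT\log N/\log K}$. For adversarial expert advice the order is $\sqrt{KT\log(N/K)}$ (Kale 2014; Chase et al. 2025), with refinements for agreeing experts (Cesa-Bianchi et al. 2024). The information ratio of Russo and Van Roy (2016), combined with minimax duality (Lattimore and Szepesvári 2019), gives expected regret $\sqrt{KT\log N/2}$. None of these works determines a leading constant under causal bounds.

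Our upper bound uses the split into decision cost and estimation error of Foster et al. (2021), log-loss prediction as in Foster and Krishnamurthy (2021), and a modification of the log-barrier weights of Foster et al. (2020). Our lower bound uses random hypotheses, as do Ito (2024) and Chase et al. (2025), and the soft-covering idea of Han and Verdú (1993). The gap between quantiles and expectations resembles the benefit of randomization in rent-or-buy problems (Karlin et al. 1994).

**Organization.** Section 2 sets up the problem and Section 3 defines the overlap coefficient. Section 4 states the algorithm and the theorems. Appendix A contains all proofs.

## 2 Preliminaries

Logarithms are natural. We write $\mathrm{kl}(y,x)$ for the relative entropy of Bernoulli$(y)$ with respect to Bernoulli$(x)$, and $v(m)=\max\{m(1-m),0\}$. When the context is clear we write $l_a,h_a$ for $l(a,w),h(a,w)$.

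### 2.1 The transfer learning task

There are $K$ actions and measurable bounds $0\le l\le h\le1$. Contexts $w_t$ are i.i.d. with law $P$, which is part of the transferred information. After seeing $w_t$ the agent plays $a_t$ and receives $Y_t\in[0,1]$ with conditional mean $f^*(a_t,w_t)$. The function $f^*$ belongs to a known class $\mathcal F^*$ of at most $N$ functions, each lying between $l$ and $h$. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_af^*(a,w_t)-f^*(a_t,w_t)\Big).$$

This is Task 2 of GYZ. Their Task 3 is obtained by replacing $w$ with $(w,u)$.

For a given class, take the infimum of all $r$ such that some algorithm has $\mathbb P(\mathrm{Reg}(T)>r)\le\delta$ on every instance. Let $\mathfrak R_\delta(T,N)$ be the supremum of this quantity over classes, with $P,l,h$ fixed. Define $\mathfrak R_{\rm exp}(T,N)$ in the same way from the requirement $\mathbb E\,\mathrm{Reg}(T)\le r$.

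### 2.2 A motivating example and its challenges

The following calculation is for intuition only. One action has known mean $m$. A second appears to have mean $x<m$, but each of $N$ hypotheses gives it mean $y>m$ on its own set of contexts, of small probability $\alpha$.

Trying the second action costs $m-x$ and yields about $\alpha\,\mathrm{kl}(y,x)$ nats. An agent that spends $B$ on such trials cannot find the true hypothesis if $\alpha\,\mathrm{kl}(y,x)B/(m-x)<\log N$, and it then loses a further $T\alpha(y-m)$. At the critical $\alpha$ its regret is

$$B+\frac{cT\log N}{2B}\ \ge\ \sqrt{2cT\log N},\qquad c=\frac{2(m-x)(y-m)}{\mathrm{kl}(y,x)}.$$

There are two obstacles to making this a proof. The critical $\alpha$ depends on $B$, which is random and is chosen after the class is fixed. The agent also sees the predictions of all hypotheses before it acts.

## 3 The Overlap of Causal Bounds

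For a closed interval $I\subseteq[0,1]$ and $m\in\mathbb R$, define

$$c_I(m)=\max\Big\{v(m),\ \sup_{x,y\in I,\ x<m<y}\frac{2(m-x)(y-m)}{\mathrm{kl}(y,x)}\Big\},$$

where an empty supremum is zero. We write $c_a$ for $c_{[l_a,h_a]}$.

**Lemma 3.1.**

- (a) $v(m)\le c_I(m)\le\min\{1/4,\ 2v(m),\ v(m)+|I|\}$.
- (b) $|c_I(m)-c_I(m')|\le2\sqrt{|m-m'|}$.
- (c) $c_I(m)=v(m)$ for $m\le1/2$.

A *candidate set* $\mathcal C(w)$ is a set of actions that contains a maximizer of $f(\cdot,w)$ for each $f\in\mathcal F^*$, and whose intervals have a common point. The set $\mathcal A^*(w)$ is one example.

Another example depends only on the bounds. Let $a_0$ maximize $l_a$, with ties broken in favor of larger $h_a$, and put

$$\mathcal A^\circ(w)=\{a_0\}\cup\{a:h_a>l_{a_0}\}.$$

**Definition 3.1 (Overlap coefficients).** Given a candidate set, let $\ell=\max_{a\in\mathcal C}l_a$ and $S(m)=\{a\in\mathcal C:h_a\ge m\}$. Define

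$$\kappa(w)=\sup_{m\ge\ell,\ b\in S(m)}\ \sum_{a\in S(m)\setminus\{b\}}c_a(m),\qquad \kappa_0(w)=\sup_{m\ge\ell}\ v(m)\,(|S(m)|-1).$$

Put $\kappa=\mathbb E\kappa(W)$, $\kappa_0=\mathbb E\kappa_0(W)$ and $\bar K=\mathbb E|\mathcal C(W)|$.

Lemma 3.1 gives $\kappa_0\le\kappa\le\min\{2\kappa_0,(\bar K-1)/4\}$. If $\ell\le1/2$, then $\kappa(w)=\kappa_0(w)$, because no level above $1/2$ contributes more than the level $1/2$.

**Example 1.** If action $j$ has interval $[0,1/j]$, then $\mathcal A^*(w)$ can contain all $K$ actions, but $\kappa<1$.

**Example 2.** Take two actions with intervals $\{0.99\}$ and $[0,1]$. Then $\kappa_0=0.0099$, while $(x,y)=(0.87,1)$ shows that $\kappa>0.017$.

## 4 Transfer Learning with the Optimal Constant

### 4.1 The algorithm and its regret

Fix $\eta\in(0,1/16]$, a candidate set, and predictions $x_a\in[l_a,h_a]$. For $\lambda\in\mathbb R$ and $a\in\mathcal C$ put

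$$\beta_a(\lambda)=\eta\big(c_a(\lambda)+3\sqrt\eta\big),\qquad P_a(\lambda)=\frac{\beta_a(\lambda)}{\beta_a(\lambda)+(\lambda+\beta_a(\lambda)-x_a)_+}.$$

The *level rule* takes the largest $\lambda$ with $\sum_{a\in S(\lambda)}P_a(\lambda)\ge1$. It returns a probability vector $p$ on $\mathcal C$ such that

$$p_a=P_a(\lambda)\ \text{ if }h_a>\lambda,\qquad p_a\le P_a(\lambda)\ \text{ if }h_a=\lambda,\qquad p_a=0\ \text{ if }h_a<\lambda.$$

Appendix A.2 shows that $\lambda$ and $p$ exist. An action is explored only while its upper bound reaches the current level.

**Algorithm 1 (Transfer learning with the level rule).** Let $q_1$ be uniform on $\mathcal F^*$. In round $t$:

1. Observe $w_t$ and compute $x_a=\sum_fq_t(f)f(a,w_t)$.
2. Draw $a_t$ from the level rule and observe $Y_t$.
3. Draw $\tilde Y_t\sim\mathrm{Bernoulli}(Y_t)$.
4. Set $q_{t+1}(f)\propto q_t(f)\,f(a_t,w_t)^{\tilde Y_t}(1-f(a_t,w_t))^{1-\tilde Y_t}$.

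**Theorem 4.1.** Fix any candidate sets and $\delta\in(0,1)$. Put $H=\big(\sqrt{\log N}+4\sqrt{\log(2/\delta)}\big)^2$ and

$$\eta=\min\Big\{\sqrt{H/(2\kappa T)},\ \big(H/(\bar KT)\big)^{2/5},\ 1/16\Big\}.$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Reg}(T)\le\sqrt{2\kappa TH}+64\,(\bar KT)^{2/5}H^{3/5}.$$

Take $\mathcal C=\mathcal A^*$. If $H\le\bar KT$, the right side is $O(\sqrt{\bar KTH})$. Otherwise $\mathrm{Reg}(T)\le T\le\sqrt{\bar KTH}$. This recovers (1) without its $\log T$. In Example 1 the leading term improves on (1) by a factor of order $\sqrt K$.

### 4.2 The exact minimax regret

**Theorem 4.2.** Fix $K$, an atomless context law, and any causal bounds. Compute $\kappa$ and $\kappa_0$ from $\mathcal A^\circ$, and suppose $\kappa>0$. Let $N\to\infty$ with $\log N=o(T)$, and let $\delta<1/2$ satisfy $\log(1/\delta)=o(\log N)$. Then

$$\big(\cos(\pi\delta)-o(1)\big)\sqrt{2\kappa_0T\log N}\ \le\ \mathfrak R_\delta(T,N)\ \le\ (1+o(1))\sqrt{2\kappa T\log N}.$$

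Moreover:

- (i) If $\log T=o(\log N)$, the lower bound holds with $\kappa$ in place of $\kappa_0$.
- (ii) If $N^2\log N=o(T)$, the upper bound holds with $\kappa_0$ in place of $\kappa$.
- (iii) If $\max_al(a,W)\le1/2$ almost surely, then $\kappa=\kappa_0$.

In each of these cases the two sides are asymptotically equal as $\delta\to0$.

At $\delta=0.05$ the two constants already differ by less than $1.3\%$. Example 2 shows that (i) and (ii) can give different constants for the same bounds.

The lower bound places several families of hypotheses in one class, one for each range of the exploration budget $B$. All families imitate the same baseline until their budget is spent. The agent must therefore choose its budget without knowing which family it faces.

### 4.3 Expected regret with an identified action

**Theorem 4.3.** Suppose that in every context some action has $l_a=h_a$. Let $K_{\rm eff}=(K-1)^2/K$ for $K\ge3$, and $K_{\rm eff}=4/7$ for $K=2$. Then for all $T$ and $N$,

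$$\mathfrak R_{\rm exp}(T,N)\le\sqrt{K_{\rm eff}\,T\log N/2}.$$

For instance, let one action be identified at $1/2$ and give a second the interval $[0,1]$. By Theorem 4.2, the high-probability regret is asymptotic to $\sqrt{T\log N/2}$ as $\delta\to0$. The minimax expected regret is at most $\sqrt{2T\log N/7}$.

The proof adds one option to a rule in the style of information-directed sampling (Russo and Van Roy 2018). The agent may stop learning and keep its current greedy policy. With i.i.d. contexts, the expected cost of doing so is known in advance.

### 4.4 Summary of our results

The exact values below are for atomless contexts and $\delta\to0$, as in Theorem 4.2.

| Setting | Regret | Status |
|---|---|---|
| GYZ, Theorem 4.5 | $O(\sqrt{\bar KT\log(\delta^{-1}N\log T)})$ | upper bound |
| Any bounds, $\log T\ll\log N\ll T$ | $\sqrt{2\kappa T\log N}$ | asymptotically exact |
| Any bounds, $1\ll N^2\log N\ll T$ | $\sqrt{2\kappa_0T\log N}$ | asymptotically exact |
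| $\max_al_a\le1/2$, $1\ll\log N\ll T$ | $\sqrt{2\kappa_0T\log N}$ | asymptotically exact |
| One identified action, in expectation | $\sqrt{K_{\rm eff}T\log N/2}$ | upper bound |

## 5 Conclusions

The high-probability cost of learning under causal bounds is set by the intervals that share a common level. Three questions remain open.

- When $\kappa_0<\kappa$ and $N$ lies between cases (i) and (ii), we determine the constant only within the factor $\sqrt{\kappa/\kappa_0}\le\sqrt2$.
- We do not know the exact constant for expected regret with an identified action.
- Algorithm 1 enumerates the class and uses $\kappa$ and $\bar K$. We do not know whether the offline regression oracle of GYZ suffices for the optimal constant.

## A Proofs

Throughout, $L=\log N$, and $\mathcal H_t$ is the history through round $t$.

### A.1 Proof of Lemma 3.1

Taking the maximum over $z$ between $x$ and $y$,

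$$\mathrm{kl}(y,x)=\int_x^y\frac{y-z}{v(z)}\,dz\ \ge\ \frac{(y-x)^2}{2\max v(z)}\ \ge\ 2(y-x)^2.\tag{2}$$

**(a)** Let $x<m<y$. Since $(m-x)(y-m)\le(y-x)^2/4$, the ratio defining $c_I$ is at most $\max_{[x,y]}v\le\min\{1/4,\,v(m)+y-x\}$. The inequality $\log z\ge1-1/z$ gives the remaining bound:

$$\mathrm{kl}(y,x)\ge y\log\frac mx+(1-y)\log\frac{1-m}{1-x}\ge\frac{(m-x)(y-m)}{v(m)}.$$

**(b)** We may assume $s=|m-m'|\le1$. We have $v(m)\le v(m')+s$, and a pair with $y-x\le\sqrt s$ contributes at most $v(m')+s+\sqrt s$ to $c_I(m)$. For any other pair, (2) shows that $z\mapsto2[(z-x)(y-z)]_+/\mathrm{kl}(y,x)$ is $s^{-1/2}$-Lipschitz. Such a pair contributes at most $c_I(m')+\sqrt s$.

**(c)** Let $x<m<y$ with $m\le1/2$. Put $\theta=2(m-x)/v(m)$ and

$$F(z)=\frac{e^{\theta z}-1}{e^\theta-1}-z+\frac\theta2z(1-z).$$

The function $F$ is concave on $[0,1/2]$ because $\theta e^{\theta/2}\le e^\theta-1$. Also $F(0)=0$ and $F(1/2)=\theta/8-\frac12\tanh(\theta/4)\ge0$. Hence $F(m)\ge0$, which rearranges to $1-x+xe^\theta\le e^{\theta m}$. The variational formula for relative entropy now gives

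$$\mathrm{kl}(y,x)\ge\theta y-\log(1-x+xe^\theta)\ge\theta(y-m).\qquad\square$$

### A.2 One round of the level rule

Let $x^\mu$ be the projection of $x$ onto $[e^{-3}\mu,\,1-e^{-3}(1-\mu)]$, and set $\overline{\mathrm{kl}}(\mu,x)=\mathrm{kl}(\mu,x^\mu)$. This quantity does not increase as $x$ moves toward $\mu$. From $(1-\mu)\log(1-\mu)\ge-\mu$ we get $\overline{\mathrm{kl}}(\mu,x)\ge2\mu$ when $x<x^\mu$. Symmetrically, $\overline{\mathrm{kl}}(\mu,x)\ge2(1-\mu)$ when $x>x^\mu$.

For $\mu,x\in I$ and $m\ge x$ we claim that

$$2(\mu-m)(m-x)\le c_I(m)\,\overline{\mathrm{kl}}(\mu,x),\tag{3}$$

$$x-\mu\le\frac{\overline{\mathrm{kl}}(\mu,x)}{2\eta}+\eta\,(v(x)+\eta).\tag{4}$$

In (3) only the case $x<m<\mu$ matters. If $x=x^\mu$, it holds by the definition of $c_I$. Otherwise the left side is at most $2\mu v(m)$, which suffices.

In (4) assume $\mu<x$. If $x\ne x^\mu$ or $x-\mu\ge\eta$, the first term on the right suffices. Otherwise (2) gives $\overline{\mathrm{kl}}\ge(x-\mu)^2/(2(v(x)+\eta))$, and (4) follows from the AM–GM inequality.

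**Lemma A.1.** The level rule is well defined. For all $\mu_a\in[l_a,h_a]$ and all $b\in\mathcal C$,

$$\mu_b-\sum_ap_a\mu_a\le\frac1{2\eta}\sum_ap_a\overline{\mathrm{kl}}(\mu_a,x_a)+\eta\,\kappa(w)+6|\mathcal C|\,\eta^{3/2}.$$

*Proof.* Each $P_a$ is continuous and $0<\beta_a\le\eta$. So $\sum_{a\in S(\lambda)}P_a(\lambda)$ is upper semicontinuous, equals $|\mathcal C|$ at $\lambda=-1$, and vanishes for $\lambda>1$. The largest $\lambda$ therefore exists. The right limit at $\lambda$ is $\sum_{h_a>\lambda}P_a(\lambda)\le1$, so $p$ exists.

Put $m_a=\lambda+\beta_a$. Then $x_a\le m_a$ for all $a\in\mathcal C$. Otherwise $h_a>\lambda$ and $P_a=1$ near $\lambda$, contradicting maximality. In particular $\lambda\ge\ell-\eta$. With $\lambda'=\max\{\lambda,\ell\}$, Lemma 3.1(b) gives

$$\eta\,(c_a(m_a)+\eta)\le\beta_a\le\eta\,(c_a(\lambda')+5\sqrt\eta).\tag{5}$$

Write $e_a=\overline{\mathrm{kl}}(\mu_a,x_a)/(2\eta)$ and

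$$r_a=\mu_a-x_a+e_a+\beta_a+\eta(m_a-x_a).$$

Then $r_a\ge0$, by (4), (5) and $v(x_a)\le v(m_a)+m_a-x_a$.

We next show that $\mu_b-\lambda\le p_br_b$. This is clear if $\mu_b\le\lambda$. Otherwise $h_b>\lambda$, so $p_b=\beta_b/(\beta_b+m_b-x_b)$. By (3) and (5),

$$(\mu_b-\lambda)(\beta_b+m_b-x_b)=(\mu_b-m_b)(m_b-x_b)+\beta_b(\mu_b-x_b+\beta_b)\le\beta_br_b.$$

Hence $\mu_b\le\lambda+\sum_ap_ar_a$. Let $U$ be the support of $p$. Since $p_a\le P_a(\lambda)$,

$$\mu_b-\sum_ap_a(\mu_a+e_a)\le(1+\eta)\sum_ap_a(m_a-x_a)\le(1+\eta)\sum_{a\in U}(1-p_a)\beta_a.$$

Every candidate has $h_a\ge\ell$, so $U\subseteq S(\lambda')$. Thus

$$\sum_{a\in U}(1-p_a)c_a(\lambda')=\sum_{a'\in U}p_{a'}\sum_{a\in U\setminus\{a'\}}c_a(\lambda')\le\kappa(w).$$

The lemma follows from (5), $\kappa(w)\le|\mathcal C|/4$ and $\eta\le1/16$. $\square$

### A.3 Proof of Theorem 4.1

Put $u=\log(2/\delta)$, $z=H/(\bar KT)$ and $Q=\bar KTz^{3/5}$. If $z^{2/5}>1/16$, then $64Q\ge T$ and there is nothing to prove. Assume otherwise.

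**Step 1: estimation error.** Let $\tilde Y\sim\mathrm{Bernoulli}(\mu)$, and let $R_x$ be the likelihood ratio of Bernoulli$(x)$ to Bernoulli$(\mu)$ at $\tilde Y$. Fix $s\in(0,1/4)$. The map $x\mapsto\mathbb ER_x^s$ is concave with its maximum at $\mu$, so $\mathbb ER_x^s\le\mathbb ER_{x^\mu}^s$.

We have $R_{x^\mu}\ge e^{-3}$ and $\mathbb ER_{x^\mu}\le1$. The function $r\mapsto r^s-s(1-s)e^{-3s}\log r$ is concave and nondecreasing on $[e^{-3},\infty)$. Jensen's inequality and $(1-s)e^{-3s}\ge1-4s$ give

$$\mathbb ER_x^s\le1-s(1-4s)\,\overline{\mathrm{kl}}(\mu,x).$$

Let $Z_t=1/q_t(f^*)$ and $D_t=\mathbb E[\overline{\mathrm{kl}}(f^*(a_t,w_t),x_{a_t})\mid\mathcal H_{t-1}]$. Each update multiplies $Z_t$ by such a likelihood ratio. So $Z_{t+1}^s\exp(s(1-4s)\sum_{i\le t}D_i)$ is a supermartingale, however the actions are chosen.

Since $Z_1\le N$ and $Z_{T+1}\ge1$, with probability at least $1-\delta/2$,

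$$\sum_tD_t\le\frac{L+u/s}{1-4s}.$$

The best $s$ makes the right side $(\sqrt{L+4u}+2\sqrt u)^2\le H$.

**Step 2: regret.** Let $X_t\in[0,1]$ be the regret of round $t$. On the event above, Lemma A.1 gives

$$\sum_t\mathbb E[X_t\mid\mathcal H_{t-1}]\le\frac H{2\eta}+\eta\kappa T+6\bar KT\eta^{3/2}\le A:=\sqrt{2\kappa TH}+6.5\,Q.$$

For $\theta\in(0,1)$,

$$\mathbb E[e^{\theta X_t}\mid\mathcal H_{t-1}]\le\exp\Big(\frac\theta{1-\theta}\,\mathbb E[X_t\mid\mathcal H_{t-1}]\Big).$$

So, outside a further event of probability $\delta/2$, $\mathrm{Reg}(T)\le A/(1-\theta)+u/\theta$. The best $\theta$ makes this $(\sqrt A+\sqrt u)^2$. Finally, $A\le8\bar KT\sqrt z$ and $u\le\bar KTz/16$ imply $2\sqrt{Au}+u\le2.5\,Q$. $\square$

### A.4 Proof of the upper bounds in Theorem 4.2

The general upper bound follows from Theorem 4.1, since $H\sim L=o(T)$. Part (iii) was shown in Section 3.

For (ii), fix $0<\epsilon\le1/(4K)$ and let $\mathcal F_t=\{f:q_t(f)\ge\delta/(4N)\}$. Change step 2 of Algorithm 1 as follows.

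- If two members of $\mathcal F_t$ differ by more than $\epsilon$ at some $(a,w_t)$, play that $a$. Call this a *test round*.
- Otherwise let $[l'_a,h'_a]$ be the smallest interval containing $\{f(a,w_t):f\in\mathcal F_t\}$, and project $x_a$ onto it. Apply the level rule with these intervals and with candidates $\{a\in\mathcal A^\circ:h'_a\ge\max_{b\in\mathcal A^\circ}l'_b\}$.

By Lemma 3.1(a), the new intervals have overlap coefficient at most $\kappa_0(w_t)+K\epsilon$. When $f^*\in\mathcal F_t$, they contain the true means, the candidates include an optimal action, and the projection does not increase $\overline{\mathrm{kl}}$.

Repeat Section A.3 with $(\kappa_0+K\epsilon,K,\delta/2)$ in place of $(\kappa,\bar K,\delta)$. With probability $1-\delta/2$, the non-test rounds with $f^*\in\mathcal F_t$ cost at most $(1+o(1))\sqrt{2(\kappa_0+K\epsilon)TL}$.

It remains to bound the other rounds. The process $Z_t$ is a supermartingale, so Ville's inequality shows that $f^*\in\mathcal F_t$ for all $t$ with probability $1-\delta/4$. For each $f$, the process

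$$\sqrt{q_t(f)/q_t(f^*)}\,\exp\Big(\tfrac12\sum_{i<t}(f-f^*)^2(a_i,w_i)\Big)$$

is also a supermartingale, because $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le\sqrt{1-(x-y)^2}$. With probability $1-\delta/4$, none of these processes exceeds $4N/\delta$. In that case every $f\in\mathcal F_t$ satisfies

$$\sum_{i<t}(f-f^*)^2(a_i,w_i)\le3\log(4N/\delta).$$

Each test round adds more than $\epsilon^2/4$ to this sum for some $f\in\mathcal F_t$. There are therefore $O(NL/\epsilon^2)=o(\sqrt{TL})$ test rounds. Letting $\epsilon\to0$ proves (ii). $\square$

### A.5 Proof of the lower bounds in Theorem 4.2

A *design* with margin $r>0$ and scale $d\le1$ makes the following measurable choices in each context:

- an action $b$ and a level $m\in[\ell,h_b]$;
- a set $S$ of actions with $b\notin S$;
- for each $a\in S$, numbers $x_a\ge l_a+r$ and $y_a\le h_a-r$ such that $m-x_a$ and $y_a-m$ lie in $[rd,d]$.

Its value is

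$$V(w)=\sum_{a\in S}\frac{2(m-x_a)(y_a-m)}{\mathrm{kl}(y_a,x_a)}\le K/4.$$

**Proposition A.1.** Fix $K$, $r$, $\delta<1/2$ and an atomless $P$. Consider a sequence of pairs $(T,N)$ and designs with

$$L\to\infty,\qquad Td^2/L\to\infty,\qquad\log(Td^2)=o(L),\qquad\mathbb EV(W)\to\kappa'>0.$$

Then $\liminf\mathfrak R_\delta(T,N)/\sqrt{2\kappa'TL}\ge\cos(\pi\delta)$.

*Proof.* Fix $s\in(0,1/4)$. Implied constants may depend on $K,r,\delta,\kappa',s$, but not on the algorithm. All rewards are Bernoulli.

**Step 1: finitely many cells.** Round $l,h,m,x_a,y_a$ down to multiples of $T^{-2}=o(d)$. This preserves $\ell\le m\le h_b$, preserves the other constraints up to $o(d)$, and changes $V$ by $o(1)$.

A class obeying the rounded bounds can be clipped to obey the true ones. Clipping changes the law of the history by at most $1/T$ in total variation, and the regret by at most $2/T$. We may therefore assume that the bounds and the design are constant on each of finitely many cells.

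**Step 2: the class.** Put $x_b=m$, and $x_a=l_a$ for $a\notin S\cup\{b\}$. The baseline is $f_0(a,w)=x_a$. Let $\mathbb P_0$ be the law under $f_0$, and let $C_t$ be the regret through round $t$ computed from $f_0$.

Let $n=\lceil1/\delta\rceil-2$ and $\phi=\pi/(n+2)$, so that $1/(n+1)>\delta$ and $\phi\le\pi\delta$. Define the budgets

$$B_i=\sqrt{\kappa'TL/2}\;\frac{\sin(i\phi)}{\sin((i+1)\phi)},\qquad0\le i\le n.$$

They increase from $0$ to $R:=\sqrt{2\kappa'TL}\cos\phi$. The sine addition formula gives

$$B_{i-1}+\frac{\kappa'TL}{2B_i}=R,\qquad1\le i\le n.\tag{6}$$

For each $i\in\{1,\dots,n\}$ we build a family of $N'=\lfloor(N-1)/n\rfloor$ functions. Set

$$\theta=(1-2s)L/B_i,\qquad\alpha_a=\theta\,(m-x_a)/\mathrm{kl}(y_a,x_a)\quad(a\in S).$$

Since $\mathrm{kl}(y_a,x_a)\asymp d^2$ and $\theta\asymp\sqrt{L/T}$, we have $\alpha_a=O(\theta/d)\to0$. A *label* equals $a\in S$ with probability $\alpha_a$, and equals $b$ otherwise.

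Because $P$ is atomless, each cell can be split into finitely many pieces with any prescribed probabilities. So there are measurable labels $\xi_j(w)$, $j\le N'$, that are independent with this law given the cell. Define $f_j=f_0$ outside $S$, and for $a\in S$ let

$$f_j(a,w)=\begin{cases}y_a,&\xi_j(w)=a,\\ x_a-\dfrac{\alpha_a(y_a-x_a)}{1-\alpha_a},&\text{otherwise.}\end{cases}$$

Eventually these values obey the bounds and stay away from $0$ and $1$. Their average over the label is $x_a$. The class consists of $f_0$ and the $n$ families.

Fix an algorithm. Under $\mathbb P_0$, one of the $n+1$ events $\{C_T\ge R\}$ and $E_i=\{B_{i-1}\le C_T<B_i\}$ has probability at least $1/(n+1)$. If it is the first, the instance $f_0$ suffices. Otherwise fix the corresponding $i$. Let $J$ be uniform on family $i$, and let $\mathbb P$ be the joint law of $J$ and the history under $f_J$.

**Step 3: seeing the labels does not help.** Let $\Lambda_{j,t}$ be the likelihood ratio of $f_j$ to $f_0$ after $t$ rounds. Define

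$$\tau_j=\min\{t:\Lambda_{j,t}\ge N^{1-s}\},\qquad\sigma_j=\min\big\{T,\ \tau_j,\ \min\{t:C_t\ge B_i\}\big\}.$$

The weights $\omega_{j,t}=\Lambda_{j,t-1}\mathbf 1\{t\le\sigma_j\}/N'$ are $\mathcal H_{t-1}$-measurable. They are at most $N^{1-s}/N'$ and satisfy $\mathbb E_0\sum_j\omega_{j,t}\le1$. Put $\varepsilon^2=KN^{1-s}/N'$. By hypothesis, $(Td^2)^2\varepsilon\to0$.

Call $g(w,a,\xi)$ *centered* if it depends on $w$ only through its cell and has zero average over the label, for each cell and action. Suppose $g$ is centered with $|g|\le\bar g$, and let $\psi_j\in[-1,1]$ be $\mathcal H_{t-1}$-measurable. Bound the square at the chosen action by the sum of the squares at all $K$ actions. Independence of the labels then gives

$$\mathbb E_0\Big(\sum_j\omega_{j,t}\psi_j\,g(w_t,a_t,\xi_j(w_t))\Big)^2\le K\bar g^2\,\mathbb E_0\sum_j\omega_{j,t}^2\le\bar g^2\varepsilon^2.\tag{7}$$

Write $g_t=g(w_t,a_t,\xi_J(w_t))$ and $X_g=\sum_{t\le\sigma_J}g_t$. By a change of measure, (7) implies $|\mathbb E[\psi_J\mathbf 1\{t\le\sigma_J\}g_t]|\le\bar g\varepsilon$. Take first $\psi_j=1$, and then $\psi_j=\sum_{t'<t}g(w_{t'},a_{t'},\xi_j(w_{t'}))/(T\bar g)$. This gives

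$$|\mathbb EX_g|\le T\bar g\varepsilon,\qquad\mathbb EX_g^2\le\mathbb E\sum_{t\le\sigma_J}g_t^2+2T^2\bar g^2\varepsilon.\tag{8}$$

**Step 4: the likelihood threshold is not reached.** Let $k_t=\mathrm{kl}(f_J(a_t,w_t),x_{a_t})=O(d^2)$, and let $\bar k_t$ be its average over the label with the cell and action fixed. Both vanish for $a_t\notin S$. For $a_t=a\in S$,

$$\bar k_t=\alpha_a\mathrm{kl}(y_a,x_a)+O(\alpha_a^2d^2)=(1+o(1))\,\theta\,(m-x_a).$$

Since $C_{\sigma_J}\le B_i+1$, it follows that $\sum_{t\le\sigma_J}\bar k_t\le(1-2s+o(1))L$.

Apply (8) to $g_t=k_t-\bar k_t$, for which $\bar g=O(d^2)$ and $g_t^2=O(k_t+\bar k_t)$. We obtain first $\mathbb E\sum_{t\le\sigma_J}k_t=O(L)$, and then $\mathbb EX_g^2=O(L)$.

Given $J$, the process $\log\Lambda_{J,t}-\sum_{t'\le t}k_{t'}$ is a martingale. Its conditional variances are $O(k_t)$, because the relevant means stay away from $0$ and $1$. Therefore

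$$\log\Lambda_{J,\sigma_J}\le(1-2s+o(1))L+O_{\mathbb P}(\sqrt L),$$

and $\mathbb P(\sigma_J=\tau_J)\to0$.

**Step 5: the family imitates the baseline.** Let $\bar\Lambda=\frac1{N'}\sum_j\Lambda_{j,\sigma_j}$. It is the terminal value of a $\mathbb P_0$-martingale started at $1$. The increment in round $t$ is zero for $a_t\notin S$, and otherwise equals

$$\frac{Y_t-x_{a_t}}{v(x_{a_t})}\sum_j\omega_{j,t}\,(f_j-f_0)(a_t,w_t).$$

The difference $f_j-f_0$ is centered and $O(d)$. So (7) gives $\mathbb E_0(\bar\Lambda-1)^2=O(Td^2\varepsilon^2)\to0$. On $E_i$ we have $\sigma_j=\min\{T,\tau_j\}$. Hence

$$\mathbb P(E_i,\ \tau_J>T)\ge\mathbb E_0[\mathbf 1_{E_i}\bar\Lambda]-\mathbb P(\sigma_J=\tau_J)\ge\frac1{n+1}-o(1).\tag{9}$$

**Step 6: regret.** The best mean is $y_\xi$ for a label $\xi\in S$, and is $m$ for the label $b$. So the gap of action $a$ has label average $m-x_a+\theta V(w)/2$.

Let $g$ be the gap minus this average. Then $\bar g=O(d)$, and (8) gives $\mathbb EX_g^2=O(Td^2+T^2d^2\varepsilon)=o(TL)$. Also $T^{-1}\sum_tV(w_t)\to\kappa'$ in probability. On the event in (9), identity (6) yields

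$$\mathrm{Reg}(T)=C_T+\frac\theta2\sum_tV(w_t)+X_g\ge(1-2s)R-o_{\mathbb P}(\sqrt{TL}).$$

So eventually some $f_j$ has regret at least $(1-3s)R$ with probability greater than $\delta$. Let $s\to0$. $\square$

**Choosing the designs.** Call $(b,S,m)$ *admissible* if $b\notin S$, $\ell\le m\le h_b$, and $l_a<m<h_a$ for all $a\in S$. The suprema defining $\kappa(w)$ and $\kappa_0(w)$ are approached by $\sum_{a\in S}c_a(m)$ and $|S|v(m)$ over admissible triples with $m\in\mathbb Q\cup\{\ell\}$. To see this, take $m$ and $b$ as in Definition 3.1 and use continuity:

- If $m>\ell$, decrease $m$ slightly.
- If $m=\ell<h_{a_0}$, then every candidate has $h_a>\ell$, so increase $m$ slightly.
- If $m=\ell=h_{a_0}$, the tie-breaking rule gives $l_a<\ell<h_a$ for all other candidates. Take $b=a_0$, which is optimal because $c_{a_0}(\ell)=v(\ell)$ is the smallest term.

For an admissible triple, each $c_a(m)$ is approached by rational pairs with $l_a<x_a<m<y_a<h_a$. This uses the fact that the ratio at $(m-d,m+d)$ tends to $v(m)$ as $d\to0$.

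There are countably many choices, so taking the first nearly optimal one is measurable in $w$. Each choice has a positive margin. Replacing $S$ by $\emptyset$ wherever the margin is below $2r$ loses an expected value that vanishes as $r\to0$.

With $d=1$ this gives designs with $\mathbb EV$ arbitrarily close to $\kappa$. Proposition A.1 applies when $\log T=o(L)$, which proves (i).

For the general lower bound, choose the triples for $\kappa_0$ and put

$$x_a=m-d,\qquad y_a=m+d,\qquad d=\min\{L/\sqrt T,\ (L/T)^{1/4}\}.$$

Then $d\to0$, $Td^2/L\to\infty$ and $Td^2\le L^2$. Also $V\to|S|v(m)$ uniformly, so Proposition A.1 applies with $\kappa'$ arbitrarily close to $\kappa_0$.

If $\delta$ varies with $(T,N)$, pass to a subsequence on which it converges and use that $\mathfrak R_\delta$ is nonincreasing in $\delta$. $\square$

### A.6 Proof of Theorem 4.3

Let the agent use only the binarized rewards $\tilde Y_t$, so that its expected regret depends only on $f^*$. The attainable risk vectors form a bounded convex subset of $\mathbb R^{|\mathcal F^*|}$. By the minimax theorem it suffices to bound the Bayes regret under every prior.

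We show by induction on $n$ that, with $n$ rounds left and posterior entropy $E$, Bayes regret $\Phi(n,E)=\sqrt{K_{\rm eff}nE/2}$ is attainable. The cases $n=0$ and $E=0$ are trivial. Otherwise set $\eta=\sqrt{E/(8K_{\rm eff}n)}$. Then

$$\Phi(n',E')\le K_{\rm eff}n'\eta+E'/(8\eta)\tag{10}$$

for all $n',E'$. At $(n,E)$ both sides equal $2K_{\rm eff}n\eta$.

In a given context, let $\Delta_a$ be the posterior expected gap of action $a$, and let $\mathrm{Var}_a$ be the posterior variance of its mean. Put

$$\rho=\min_a\Delta_a,\qquad G=\min_a\{\Delta_a-\mathrm{Var}_a/(4\eta)\}.$$

Let $k=K-1$. Take $z=k/(k-1)$ if $k\ge2$, and $z=4$ if $k=1$. We prove below that

$$G+(z-1)\rho\le zk\eta=(2z-1)K_{\rm eff}\,\eta.\tag{11}$$

If $\mathbb E_W\rho\le2K_{\rm eff}\eta$, keep the current greedy policy for all $n$ rounds. Since contexts are i.i.d., this costs $n\,\mathbb E_W\rho\le\Phi(n,E)$.

Otherwise (11) gives $\mathbb E_WG\le K_{\rm eff}\eta$. Play the action attaining $G$ for one round. By (2), the expected entropy falls by at least $2\,\mathbb E_W\mathrm{Var}_{a_t}$. The induction hypothesis and (10) bound the total Bayes regret by

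$$\mathbb E_WG+K_{\rm eff}(n-1)\eta+E/(8\eta)\le\Phi(n,E).$$

It remains to prove (11). Put $g_a=(\Delta_a-\rho)/\eta\ge0$ and $u=(\rho-G)/\eta\ge0$, so that $\mathrm{Var}_a\le4\eta^2(u+g_a)$. We must show that $z\rho/\eta-u\le zk$.

Let $a^*$ be the optimal action, with ties broken in a fixed way, and let $q_a$ be the posterior probability that $a^*=a$. Then

$$\rho=\sum_a\big[\mathrm{Cov}(f^*(a,w),\mathbf 1\{a^*=a\})-\eta q_ag_a\big].$$

The identified action contributes at most zero. Sum over the other $k$ actions, and apply Cauchy–Schwarz and then AM–GM. For every $t\in(0,1]$ this gives

$$\rho/\eta\le\sum_a\Big[2\sqrt{q_a(1-q_a)(u+g_a)}-q_ag_a\Big]\le\sum_a\Big[\frac{1-q_a}t+tq_au\Big].$$

There are four cases. In the last two we use $tu\ge1/t$ and $\sum_aq_a\le1$.

- If $u\le1$, take $t=1$. Then $\rho/\eta\le k$.
- If $u>1$ and $k=1$, take $t=u^{-1/2}$. Then $z\rho/\eta-u\le4\sqrt u-u\le4$.
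- If $k\ge2$ and $1<u\le k-1$, take $t=1$. Then $\rho/\eta\le k-1+u$, so $z\rho/\eta-u\le(2z-1)(k-1)\le z^2(k-1)=zk$.
- If $k\ge2$ and $u>k-1$, take $t=\sqrt{(k-1)/u}$. Then $z\rho/\eta-u\le2z\sqrt{(k-1)u}-u\le z^2(k-1)=zk$.

This proves (11). Every prior has entropy at most $\log N$, so the theorem follows. $\square$
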